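# A SHORT CONVERGENCE PROOF FOR FEJÉR METHODS ON INFINITE SYSTEMS OF CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Patsko proved the convergence of a non-stationary Fejér process for convex functions on $\mathbf R^n$ that increase to a finite limit $d$, when $d(x)\le 0$ is solvable and the relaxation parameters stay in a closed subinterval of $(0,2)$. We give a short proof of this theorem. It evaluates the function one step backwards, and so needs no bound on the subgradients. The same device proves the closedness of the Fejér map of a compatible, jointly continuous system of convex inequalities with a compact index set.

**Keywords:** Convex inequalities, Fejér maps, subgradient projection.

## 1. INTRODUCTION

Fejér methods go back to Agmon [1] and to Motzkin and Schoenberg [7], who solved finite systems of linear inequalities by relaxed projections. The general theory of Fejér maps is due to Eremin (see [5]). For a solvable convex inequality $f(x)\le0$, the basic step from a point with $f(x)>0$ is

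$$x\mapsto x-s,\qquad s=\lambda\frac{f(x)}{\|h\|^2}\,h,\qquad h\in\partial f(x),\quad \lambda\in(0,2). \tag{1.1}$$

It is also the step of Polyak's subgradient method [10].

Patsko [8] applied (1.1) to countable and continuum systems (see also [6]). His main convergence theorem [8, Theorem 3.1] lets the function change at every iteration, along an increasing sequence $d_k\to d$. His proof uses lemmas on the limit points of Fejér sequences, on the convergence of $d_k(x_k)$, and on the boundedness of subgradients. It then separates two cases, and in one of them passes to a perturbed system whose solution set has interior points.

The shortest earlier route known to us is the standard one for subgradient projections [2, 10]. A concise version for a single function is [3, Fact 2.1 and Lemma 5.1]; see also [4, Example 3.5]. Adapted to the sequence $d_k$, it runs as follows.

1. The Fejér inequality shows that the iterates are bounded and that the steps $s_k$ tend to zero.
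2. The subgradients $h_k\in\partial d_k(x_k)$ are shown to be bounded uniformly in $k$.
3. The identity $\lambda_kd_k^+(x_k)=\|h_k\|\,\|s_k\|$, where $d_k^+=\max\{d_k,0\}$, shows that the residuals tend to zero.
4. A limit point is therefore a solution, and the whole sequence converges to it.

We keep the classical first and last steps and remove the two in between. The step (1.1) satisfies $(h,s)=\lambda f(x)$, so the definition of a subgradient gives

$$f(x+s)\ge(1+\lambda)f(x). \tag{1.2}$$

Thus a positive residual grows by a fixed factor when the step is taken backwards. When the steps vanish, a limit point $x'$ must satisfy $(1+\delta)d(x')\le d(x')$ for some $\delta>0$, which makes it a solution. No Lipschitz constant, bound on subgradients, or estimate of the residuals is needed.

Testing the subgradient inequality at an auxiliary point in the direction of $h$ is an old idea. In [8, Lemma 3.3] the point $x+h/\|h\|$ is used in this way to bound $\|h\|$. What is specific to the present proof is the choice of the point $x+s$, which eliminates $h$. We have not found this use of (1.2) in the literature.

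The complete proof of the main theorem consists of Lemma 2.1 and the paragraphs following Theorem 3.1. Sections 4 and 5 apply the same lemma to the continuum systems of [8]. The application to games in [8, Section 6] is not reconsidered here.

## 2. THE RELAXATION STEP: DEFINITIONS AND TWO INEQUALITIES

All convex functions below are real-valued on $\mathbf R^n$. Such a function is continuous and has a subgradient at every point [11, Corollary 10.1.1 and Theorem 23.4]. Recall that $h\in\partial f(x)$ means

$$f(u)\ge f(x)+(h,u-x),\qquad\forall u\in\mathbf R^n. \tag{2.1}$$

**Definition 2.1.** Let $f$ be convex, with $f(y)\le0$ for some $y$, and let $\lambda\in(0,2)$. Put

$$T_{f,\lambda}(x)=\begin{cases}\{x\}, & f(x)\le0,\\[2pt] \left\{x-\lambda\dfrac{f(x)}{\|h\|^2}h \;\middle|\; h\in\partial f(x)\right\}, & f(x)>0.\end{cases}$$

In the second case $h\ne0$, by (2.1) with $u=y$.

**Lemma 2.1.** Let $f$ be as above, $\delta>0$, $\lambda\in[\delta,2-\delta]$ and $z\in T_{f,\lambda}(x)$. Then

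$$\|z-y\|^2\le\|x-y\|^2-\frac\delta2\|x-z\|^2\quad\text{whenever } f(y)\le0, \tag{2.2}$$

$$(1+\delta)f(x)\le f(2x-z). \tag{2.3}$$

**Proof:** If $f(x)\le0$, then $z=x$ and both claims are clear. Otherwise $s:=x-z$ is a positive multiple of some $h\in\partial f(x)$, and $(h,s)=\lambda f(x)$.

Taking $u=x+s$ in (2.1) gives $f(2x-z)\ge(1+\lambda)f(x)$, and hence (2.3).

Taking $u=y$ gives $(h,x-y)\ge f(x)=(h,s)/\lambda$, that is, $(s,x-y)\ge\|s\|^2/\lambda$. Therefore

$$\|z-y\|^2=\|x-y\|^2-2(s,x-y)+\|s\|^2\le\|x-y\|^2-\frac{2-\lambda}{\lambda}\|s\|^2,$$

and (2.2) follows because $(2-\lambda)/\lambda\ge\delta/2$. ∎

Inequality (2.2) is the classical Fejér estimate [10], [3, Fact 2.1].

## 3. THE NON-STATIONARY PROCESS AND COUNTABLE SYSTEMS

The following is [8, Theorem 3.1], with the same hypotheses and conclusion.

**Theorem 3.1.** Let convex functions $d_0\le d_1\le\cdots$ converge pointwise to a finite convex function $d$ on $\mathbf R^n$, and let $M=\{x\mid d(x)\le0\}\ne\varnothing$. Let $\delta>0$ and $\lambda_k\in[\delta,2-\delta]$. Then every sequence satisfying

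$$x_{k+1}\in T_{d_k,\lambda_k}(x_k),\qquad k=0,1,\dots, \tag{3.1}$$

with arbitrary $x_0\in\mathbf R^n$, converges to a point of $M$.

**Proof:** Since $d_k\le d$, inequality (2.2) applies to every $y\in M$. It shows that $\|x_k-y\|$ is non-increasing, hence convergent, and consequently that $x_k-x_{k+1}\to0$. In particular, $\{x_k\}$ is bounded, so some subsequence converges to a point $x'$.

For $k\ge j$, monotonicity and (2.3) give

$$(1+\delta)\,d_j(x_k)\le(1+\delta)\,d_k(x_k)\le d(2x_k-x_{k+1}).$$

Let $k\to\infty$ along the subsequence, and then let $j\to\infty$. We obtain $(1+\delta)d(x')\le d(x')$, so $x'\in M$.

Now take $y=x'$. The sequence $\|x_k-x'\|$ is non-increasing and has a subsequence tending to zero. Hence $x_k\to x'$. ∎

**Theorem 3.2.** Let the system of convex inequalities $f_j(x)\le0$, $j=0,1,\dots$, be compatible, and suppose that

$$\sup_jf_j(x)<+\infty,\qquad\forall x\in\mathbf R^n. \tag{3.2}$$

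Then the process (3.1), with $d_k=\max_{j\le k}f_j$ and $\lambda_k$ as in Theorem 3.1, converges to a solution of the system.

**Proof:** Apply Theorem 3.1 with $d=\sup_jf_j$. ∎

**Remark.** Condition (3.2) cannot be omitted. On $\mathbf R$, put $x_k=1+2^{-k}$, $\lambda_k=1$ and $f_j(x)=\max\{x,\;2^{j+3}(x-x_{j+1})\}$. Near $x_k$ we have $d_k(x)=2^{k+3}(x-x_{k+1})$, so $\{x_k\}$ satisfies (3.1). Its limit is $1$, whereas the solution set is $(-\infty,0]$.

## 4. CONTINUUM SYSTEMS OF CONVEX INEQUALITIES

Consider the system

$$f_\alpha(x)\le0,\qquad\forall\alpha\in N, \tag{4.1}$$

with solution set $M\ne\varnothing$, under the following assumptions:

1) $N$ is a non-empty compact subset of a Euclidean space;

2) $f_\alpha(x)$ is convex in $x$ and continuous in $(x,\alpha)$.

The function $d(x)=\max_{\alpha\in N}f_\alpha(x)$ is finite and convex. Fix $\lambda\in(0,2)$. The map (4.2) of [8] is

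$$\varphi(x)=\bigcup\{\,T_{f_\alpha,\lambda}(x)\mid \alpha\in N,\ f_\alpha(x)=d(x)\,\}. \tag{4.2}$$

If $f_\alpha(x)=d(x)$, then $\partial f_\alpha(x)\subset\partial d(x)$ by (2.1). Hence

$$\varphi(x)\subset T_{d,\lambda}(x). \tag{4.3}$$

**Definition 4.1.** A multi-valued map $\varphi$ is *$M$-Fejér* if $\varphi(y)=\{y\}$ and $\|z-y\|<\|x-y\|$ for all $y\in M$, $x\notin M$ and $z\in\varphi(x)$. It is *closed* if $x_k\to x$, $z_k\to z$ and $z_k\in\varphi(x_k)$ imply $z\in\varphi(x)$.

The next statement is the theorem of [8, Section 4] together with its corollary. That paper also assumes that the subdifferential map is closed and that each inequality in (4.1) has a strict solution. We use neither assumption.

**Theorem 4.1.** If $M\neq\varnothing$ and 1), 2) hold, then $\varphi$ is a closed $M$-Fejér map, and every sequence with $x_{k+1}\in\varphi(x_k)$ converges to a point of $M$.

**Proof:** By (4.3), Lemma 2.1 applies with $f=d$ and $\delta=\min\{\lambda,2-\lambda\}$. Convergence is Theorem 3.1 with $d_k=d$. The Fejér property follows from (2.2), since the step is non-zero exactly when $x\notin M$.

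To prove closedness, let $x_k\to x$, $z_k\to z$ and $z_k\in\varphi(x_k)$. If $x\in M$, then (2.2) gives $\|z_k-x\|\le\|x_k-x\|$, so $z=x\in\varphi(x)$.

Let $x\notin M$. We may assume that $d(x_k)>0$ for all $k$. Passing to the limit in (2.3) gives $d(2x-z)\ge(1+\delta)d(x)>d(x)$, so $z\ne x$. Let $\alpha_k$ and $h_k$ be the index and the subgradient that produce $z_k$. For non-zero vectors $s,h$ and $c>0$, the relations $s=ch/\|h\|^2$ and $h=cs/\|s\|^2$ are equivalent. Consequently

$$h_k=\lambda d(x_k)\frac{x_k-z_k}{\|x_k-z_k\|^2}\ \longrightarrow\ h:=\lambda d(x)\frac{x-z}{\|x-z\|^2},\qquad\text{and}\qquad z=x-\lambda\frac{d(x)}{\|h\|^2}h.$$

Along a subsequence, $\alpha_k\to\alpha\in N$. By 2), the relations

$$f_{\alpha_k}(x_k)=d(x_k),\qquad f_{\alpha_k}(u)\ge f_{\alpha_k}(x_k)+(h_k,u-x_k)$$

pass to the limit for every $u$. They give $f_\alpha(x)=d(x)$ and $h\in\partial f_\alpha(x)$. Thus $z\in\varphi(x)$. ∎

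The argument for $x\in M$ appears in [9, Lemme 5.12], and the recovery of the subgradient from the step is [3, Fact 2.1(viii)].

## 5. FINITELY MANY SUBSYSTEMS WITH ADDITIONAL CONSTRAINTS

Let $g_1,\dots,g_m$ be convex functions and $S_1,\dots,S_m$ closed convex sets in $\mathbf R^n$. Suppose that

$$Q=\{x\mid g_i(x)\le0,\ x\in S_i,\ i=1,\dots,m\}\ne\varnothing.$$

Write $\mathbf{Pr}_S$ for the metric projection onto $S$.

**Theorem 5.1.** Let $\lambda_i\in(0,2)$, $w_i>0$ and $\sum_iw_i=1$. Every sequence satisfying

$$x_{k+1}=\sum_{i=1}^mw_i\,\mathbf{Pr}_{S_i}(z_k^i),\qquad z_k^i\in T_{g_i,\lambda_i}(x_k),$$

converges to a point of $Q$.

**Proof:** Choose $\delta>0$ with all $\lambda_i\in[\delta,2-\delta]$. Put $p_k^i=\mathbf{Pr}_{S_i}(z_k^i)$, and let $y\in Q$. The projection satisfies $(z_k^i-p_k^i,\,y-p_k^i)\le0$, so

$$\|p_k^i-y\|^2\le\|z_k^i-y\|^2-\|z_k^i-p_k^i\|^2.$$

Together with (2.2) and the convexity of $\|\cdot\|^2$, this gives

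$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\sum_{i=1}^mw_i\Big(\frac\delta2\|x_k-z_k^i\|^2+\|z_k^i-p_k^i\|^2\Big).$$

Hence $\|x_k-y\|$ is non-increasing and the sum on the right tends to zero. Take a subsequence along which $x_k\to x'$. Along it, $z_k^i\to x'$ and $p_k^i\to x'$ for each $i$. Therefore $x'\in S_i$, and (2.3) gives $(1+\delta)g_i(x')\le g_i(x')$. So $x'\in Q$, and the choice $y=x'$ shows that $x_k\to x'$. ∎

Let each $g_i$ be the maximum function of a system of type (4.1). By (4.3), Theorem 5.1 then gives the convergence of the projected process of [8, Theorem 4.2], where $m=1$, and of the averaged process of [8, Section 5].
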